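# Spare Features Help Late: The Dimension Exponent of Online Sparse Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Reading more features need not make a sparse predictor easier to learn. We study online regression in which the learner reads $b$ of $d$ bounded features per round and competes with the best $k$-sparse linear predictor. Linear bandits give regret $\widetilde O(d\sqrt T)$ already at $b=k$, and we ask how spare features change the power of $d$. For fixed $k\ge2$, we show that they leave it unchanged through $b=2k-2$: up to logarithmic factors, the minimax regret is $d^{1-o(1)}\sqrt T$ for all $T\ge d^2$. One more feature lowers it to $\sqrt{dT}$, for $T\ge d^5$. The only pair left unresolved is $(k,b)=(3,4)$, whose exponent we place between $0.862$ and $1$. The lower bounds hold for i.i.d. data and arbitrary prediction rules. They use $d^{2-o(1)}$ sparse representations of one signal, built from polynomial identities over $\mathbb Q(\sqrt2)$, that no affordable set of features can combine.

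## 1 Introduction

Online sparse linear regression models prediction when each feature is expensive to obtain (Kale, 2014; Foster et al., 2016). The learner reads $b$ of the $d$ features and is compared with a predictor that uses $k\le b$ of them. The $b-k$ spare features look valuable, since they can be spent on exploration while the other $k$ are spent on prediction. Consider, however, two panels of $k$ laboratory tests whose sums measure the same quantity. Suppose each test contains a large nuisance term that cancels only in the sum. One complete panel and part of the other are then hardly more useful than the complete panel alone.

We ask how much the spare features are worth in the worst case. More precisely, we seek the exponent in

$$
\text{minimax regret}\approx d^{\,\alpha(k,b)}\sqrt T .
$$

The expected loss of a linear predictor depends on about $d^2$ second moments, which gives $\alpha\le1$. Disjoint panels yield only about $d$ alternatives, which suggests $\alpha=1/2$.

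The obstacle to a better lower bound is linear algebra. An instance with nearly $d^2$ equally good predictors imposes nearly $d^2$ linear relations on $d$ features. So many relations tend to imply new short ones. These let a learner average several representations of the signal and outperform every comparator. A hard instance must have many representations with $k$ features and no useful ones with slightly more.

We make three contributions. (i) We construct such instances for every $k\ge4$ and $b\le2k-2$. (ii) We convert them into regret lower bounds, even though some affordable feature sets are far more informative than those that predict well. (iii) We give an algorithm whose leading term at $b=2k-1$ is $8\sqrt{dT\log T}$. Together with simpler constructions for the other cases, these results give the following rates for fixed $k\ge2$, up to logarithmic factors.

| Budget | Minimax regret | Horizon |
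|---|---|---|
| $k\le b\le 2k-2$, $(k,b)\ne(3,4)$ | $d^{1-o(1)}\sqrt T$ | $T\ge d^2$ |
| $(k,b)=(3,4)$ | between $d^{0.862}\sqrt T$ and $d\sqrt T$ | $T\ge d^2$ |
| $b=2k-1$ | $\sqrt{dT}$ | $T\ge d^5$ |

## 2 Related work

**Online sparse regression.** Zolghadr et al. (2013) obtain $\sqrt T$ regret by exponential weights over a grid. For examples in the Euclidean unit ball, Foster et al. (2016) obtain $O(d^2(b-k)^{-2}\sqrt{kT\log d})$ when $b\ge k+2$. They also rule out efficient no-regret algorithms unless $\mathsf{NP}\subseteq\mathsf{BPP}$. Efficient methods therefore impose conditions on the design (Kale et al., 2017; Ito et al., 2017; Li et al., 2025). The closest work is Cao et al. (2026), who give the first minimax lower bound and improved upper bounds without such conditions. To our knowledge, the exponent of $d$ had not been determined for any budget $k<b<2k$.

**Limited advice and bandit masters.** Saad and Blanchard (2023) show that averaging two experts can pay for the variance of centered loss estimates. We use their cancellation with a linear estimator, so that the cost depends on $d^2$ and only logarithmically on the number of experts. The entropy and log-determinant regularizer follows Zimmert and Lattimore (2022). Our master is a log-barrier corralling algorithm (Agarwal et al., 2017) with an additive bias, as in Foster et al. (2020). Charging a logarithmic bound on inner regression error to an outer selection rule also appears, under realizability, in Montreuil et al. (2026).

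**Additive constructions.** Our main construction combines the sphere argument of Behrend (1946) with the interpolation identities used in low-degree testing (Rubinfeld and Sudan, 1996). The construction for $(3,4)$ is a form of Ruzsa's sums-differences example (see Lemm, 2015).

## 3 Background

**Linear bandits.** Let $\mathcal A\subset\mathbb R^D$ be finite, and let the losses be linear with values in $[-1,1]$ on $\mathcal A$. Observing only its own loss, a learner can guarantee expected regret at most $2\sqrt{3DT\log|\mathcal A|}$ against any fixed sequence (Bubeck et al., 2012).

**Regularized leaders.** Write $\mathsf B_R$ for the Bregman divergence of $R$. We use the following standard inequality, proved in Appendix A.1.

**Lemma 3.1.** *Let $R\ge0$ be convex on a convex set $\Omega$, and let $0<\rho_1\le\dots\le\rho_T$. Suppose $p_t$ minimizes $\sum_{s<t}\langle p,G_s\rangle+\rho_tR(p)$ over $\Omega$, and $R$ is differentiable at $p_t$. For every $p^*\in\Omega$,*

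$$
\sum_{t=1}^T\langle p_t-p^*,G_t\rangle\le\rho_TR(p^*)+\sum_{t=1}^T\sup_{p'\in\Omega}\{\langle p_t-p',G_t\rangle-\rho_t\mathsf B_R(p',p_t)\}.
$$

**Gaussian divergence.** Suppose $\Sigma\succ0$ and the eigenvalues $\lambda_j$ of $\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}$ lie in $[-1/2,1/2]$. Then

$$
\mathrm{KL}\big(\mathsf N(0,\Sigma)\,\|\,\mathsf N(0,\Sigma')\big)=\frac12\sum_j\Big(\log(1+\lambda_j)-\frac{\lambda_j}{1+\lambda_j}\Big)\le\sum_j\lambda_j^2. \tag{1}
$$

## 4 Protocol and comparator

**Protocol.** Let $2\le k\le b\le d$ and $T\ge2$. An adversary fixes examples $(x_t,y_t)\in[-1,1]^d\times[-1,1]$. On round $t$, the learner chooses $S_t\subseteq[d]$ with $|S_t|\le b$ and sees $x_t$ on $S_t$. It predicts $\widehat y_t\in[-1,1]$ and then sees $y_t$. The learner may be randomized, nonlinear and computationally unbounded.

**Comparator and regret.** Let $\mathcal W=\{w:\|w\|_0\le k,\ \|w\|_1\le1\}$ and $\ell_t(w)=(w\cdot x_t-y_t)^2\in[0,4]$. Define

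$$
\operatorname{Reg}_T=\mathbb E\sum_{t=1}^T(\widehat y_t-y_t)^2-\min_{w\in\mathcal W}\sum_{t=1}^T\ell_t(w),
$$

and let $\operatorname{Reg}^*_T$ be its infimum over learners of the supremum over sequences. The $\ell_\infty/\ell_1$ normalization is that of Li et al. (2025). Our lower bounds use it and do not apply under the stronger restriction $\|x_t\|_2\le1$.

**Discretization.** For each $k$-set $S\subseteq[d]$, fix a $1/T$-net of the unit $\ell_1$ ball of $\mathbb R^S$, in the $\ell_1$ metric, with at most $(3T)^k$ points. Let $\mathcal N$ be the union of these nets, so $|\mathcal N|\le(3dT)^k$. Replacing $\mathcal W$ by $\mathcal N$ changes the regret by at most $4$. Set

$$
D=\tfrac12(d+1)(d+2),\qquad \Gamma=385\,Dk\log(3dT).
$$

The symbols $c_k,C_k$ denote positive constants that depend only on $k$.

## 5 Anchored Aggregation

Two $k$-sets with a common element contain at most $2k-1$ features. We therefore group predictors by a shared coordinate, called their *anchor*. Let $\mathcal N_i$ be the union of the nets of all $k$-sets containing $i$. One learner is responsible for each $\mathcal N_i$, and a master chooses the anchor $I_t\sim P_t$.

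### 5.1 Learning within an anchor

Fix $i$. Let $\mathcal L$ be the space of polynomials in $w$ of degree at most two, restricted to $\mathcal N_i$. It contains the constants and every $\ell_t$. Let the coordinates of $\phi:\mathcal N_i\to\mathbb R^{D_i}$ be a basis of $\mathcal L$, so $D_i\le D$. For a distribution $p$ on $\mathcal N_i$ with full support, define

$$
M(p)=\sum_vp(v)\phi(v)\phi(v)^\top,\quad K_p(u,v)=\phi(u)^\top M(p)^{-1}\phi(v),\quad \tau(v)=\frac{2}{1+K_p(v,v)/D_i}.
$$

Since $\sum_vp(v)K_p(v,v)=D_i$, the function $q=p/\tau$ is also a distribution.

**Prediction.** Draw $W\sim p$ and $V\sim q$ independently, read both supports, and predict

$$
\widehat y=\Big(1-\frac{\tau(V)}4\Big)W\cdot x_t+\frac{\tau(V)}4\,V\cdot x_t. \tag{2}
$$

This is a convex combination and uses at most $2k-1$ features.

**Update.** After seeing $y_t$, form

$$
g_t(u)=K_p(u,V)\tau(V)\big(\ell_t(V)-\ell_t(W)\big),\qquad G_t=\frac{\mathbf 1\{I_t=i\}}{P_t(i)}g_t .
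$$

Put $\rho_{t,i}=\max_{s\le t}1/P_s(i)$ and $\eta=1/(384D)$. The distribution used on round $t$ minimizes $\sum_{s<t}\langle p,G_s\rangle+\rho_{t,i}\Phi(p)$, where

$$
\Phi(p)=\frac1\eta\sum_vp(v)\log p(v)-\log\det M(p).
$$

The entropy term forces full support.

### 5.2 Accounting for missed rounds

For the analysis, let every anchor draw its pair on every round, independently of $I_t$ given the past. Let $c_{t,i}$ be the loss of its prediction (2). Only the selected anchor reads any features.

**Lemma 5.1 (Regret within an anchor).** *Suppose $P_t$ is positive and determined by the past. For every $u\in\mathcal N_i$,*

$$
\mathbb E\sum_tc_{t,i}\le\sum_t\ell_t(u)+4+\Gamma\,\mathbb E\rho_{T,i}.
$$

The proof is in Appendix A.2. Averaging in (2) gains a constant fraction of the variance of the predictions, and this gain cancels the estimation cost.

### 5.3 Choosing an anchor

The master credits each anchor with the last term of Lemma 5.1 as it accrues. Set $\rho_{0,i}=d$ and

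$$
\widehat c_t(i)=\frac{\mathbf 1\{I_t=i\}c_{t,i}}{P_t(i)},\quad
\gamma_t(i)=\Gamma(\rho_{t,i}-\rho_{t-1,i}),\quad
\beta=\min\Big\{\frac1{2\Gamma},\sqrt{\frac{d\log T}{16T}}\Big\}.
$$

Among distributions with all entries at least $1/(dT)$, it chooses $P_t$ to minimize

$$
\sum_{s<t}\langle P,\widehat c_s-\gamma_s\rangle+\frac1\beta\sum_i\log\frac1{dP(i)}. \tag{3}
$$

## 6 Theory

Can a smaller budget support a similar algorithm? We first isolate a structure that prevents it, and then state the regret bounds.

### 6.1 Rigid systems

**Definition 6.1.** A *system* consists of integer vectors $a_1,\dots,a_n,f$ of a common dimension and a family of $k$-sets $B\subseteq[n]$, called *blocks*, with $\sum_{i\in B}a_i=f$. Each block has a marked pair $\pi(B)\subseteq B$, and different blocks have different marked pairs. The *height* $\Lambda$ is the largest squared norm among the $n+1$ vectors.

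A *representation* is a vector $w\in\mathbb R^n$ with $\sum_iw_ia_i=f$. The system is *$b$-rigid* if every representation with at most $b$ nonzero entries is a $0/1$ vector with exactly $k$ ones.

**Proposition 6.2 (Rigidity forces regret).** *Let $b\le2k-1$. If a $b$-rigid system has $n\le d$, height $\Lambda$ and $N\ge4b^2$ blocks, then*

$$
\operatorname{Reg}_T^*\ge c_k\,\Lambda^{-2k-1}\,\frac{\min\{T,\sqrt{NT}\}}{\log T}.
$$

**Proposition 6.3 (Large rigid systems).** *For every $k\ge4$ and all sufficiently large $d$, there is a $(2k-2)$-rigid system with*

$$
n\le d,\qquad N\ge d^2e^{-C_k\sqrt{\log d}},\qquad \Lambda\le e^{C_k\sqrt{\log d}}.
$$

Appendices B and C prove these propositions. The budget in Proposition 6.3 cannot be raised. The average of two intersecting blocks is a representation with at most $2k-1$ entries, so the blocks of a $(2k-1)$-rigid system are disjoint.

### 6.2 Regret guarantees

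**Theorem 6.4 (Upper bounds).** *For every $b\ge k$,*

$$
\operatorname{Reg}^*_T\le\min\big\{T,\ 4\sqrt{3DkT\log(3dT)}+4\big\}.
$$

*For $b\ge2k-1$, Anchored Aggregation satisfies*

$$
\operatorname{Reg}_T\le8\sqrt{dT\log T}+7\Gamma d\log T=8\sqrt{dT\log T}+O\big(kd^3\log^2(dT)\big).
$$

The first bound is the standard reduction to linear bandits.

**Theorem 6.5 (Lower bounds).** *Fix $k\ge2$, and let $d$ be sufficiently large in terms of $k$.*

*(a) If $k\le b\le2k-2$ and $(k,b)\ne(3,4)$, then*

$$
\operatorname{Reg}^*_T\ge e^{-C_k\sqrt{\log d}}\ \frac{\min\{T,d\sqrt T\}}{\log T}.
$$

*If $b<k+\lfloor k/2\rfloor$, the exponential factor can be replaced by $c_k$.*

*(b) If $b=2k-1$, then $\operatorname{Reg}^*_T\ge c_k\min\{T,\sqrt{dT}\}/\log T$.*

*(c) If $(k,b)=(3,4)$ and $T\ge d^2$, then $\operatorname{Reg}^*_T\ge d^{0.862}\sqrt T/\log T$.*

**Proof idea.** Each feature is a Gaussian projection of $a_i$ plus a little noise, and the label is a noisy projection of $f$. In one hidden block, the noises of the marked pair partly cancel. Rigidity leaves the learner two kinds of query. A set that spans $f$ predicts well but is well conditioned, so it reveals the cancellation slowly. Any other set may reveal it much faster but predicts badly. We choose the noise level so that both kinds pay the same order of regret per unit of information.

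**Larger budgets.** When $b\ge2k$, no anchor is needed. Lemma 5.1, applied to $\mathcal N$ with $P_t\equiv1$, gives regret at most $\Gamma+8$. The table therefore includes every budget that has a $\sqrt T$ term.

**The pair $(3,4)$.** Our constructions split the vectors into classes, with each block taking one vector from each class. For $k=3$, suppose two blocks $(a_1,a_2,a_3)$ and $(a_1',a_2',a_3')$ satisfy $a_1-a_2=a_1'-a_2'$. Then $a_1+a_2'+(a_3+a_3')/2=f$. In a $4$-rigid system of distinct vectors, these differences must therefore all be distinct. Katz and Tao (1999) show that a set of pairs with at most $d$ first entries, $d$ second entries and $d$ sums has at most $d^{11/6}$ differences. Systems of this form thus cannot give exponent $1$ at $(3,4)$.

## 7 Conclusion

For fixed sparsity $k\ne3$, the dimension exponent is $1$ through budget $2k-2$ and $1/2$ at budget $2k-1$. The same holds for $k=3$, except possibly at $b=4$. We leave open that exponent, the subpolynomial factor in Theorem 6.5(a), and the rate at $b=2k-1$ when $T<d^5$.

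### AI use statement

An AI system produced the results, proofs and text. The proofs have not been formally verified.

## A Proof of the upper bounds

### A.1 Proof of Lemma 3.1

Let $\Psi_t$ be the objective minimized by $p_t$, and let $s_t$ be the $t$th supremum. First-order optimality gives $\Psi_t(p')\ge\Psi_t(p_t)+\rho_t\mathsf B_R(p',p_t)$. Hence

$$
\Psi_t(p')+\langle p',G_t\rangle\ge\Psi_t(p_t)+\langle p_t,G_t\rangle-s_t .
$$

For $t<T$, take $p'=p_{t+1}$. The left side is then at most $\Psi_{t+1}(p_{t+1})$, because $R\ge0$. For $t=T$, take $p'=p^*$. Summing and using $\Psi_1(p_1)\ge0$ proves the lemma. ∎

### A.2 Proof of Lemma 5.1

**Stability.** Let $g\in\mathcal L$ satisfy $s:=\eta\langle p,g^2\rangle\le1$. We claim that for every distribution $p'$,

$$
\langle p-p',g\rangle-\mathsf B_\Phi(p',p)\le\tfrac32s. \tag{4}
$$

Let $\lambda_j$ be the eigenvalues of $M(p)^{-1/2}M(p')M(p)^{-1/2}$, and let $\lambda$ be the largest. Then

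$$
\mathsf B_\Phi(p',p)=\frac{\mathrm{KL}(p'\|p)}\eta+\sum_j(\lambda_j-1-\log\lambda_j)\ge\frac{\mathrm{KL}(p'\|p)}\eta+\frac{(\lambda-2)_+}2 .
$$

Since $g$ is linear in $\phi$, we have $\langle p',g^2\rangle\le\lambda\langle p,g^2\rangle$. Cauchy–Schwarz and $\sum(\sqrt p-\sqrt{p'})^2\le\mathrm{KL}(p'\|p)$ give

$$
\langle p-p',g\rangle\le\sqrt{2\,\mathrm{KL}(p'\|p)\langle p+p',g^2\rangle}\le\frac{\mathrm{KL}(p'\|p)}\eta+\frac{s(1+\lambda)}2 .
$$

Subtracting proves (4), because $s(\lambda-2)\le(\lambda-2)_+$.

**Gain from averaging.** Write $\mathbb E_t$ for expectation given the past. Let $h(w)=w\cdot x_t$ and $\mathsf v_t=\operatorname{Var}_{p_t}(h)$. One factor $\tau(V)$ changes the law of $V$ from $q$ to $p_t$, and $\tau\le2$. Thus

$$
\mathbb E_t[\tau(V)(h(W)-y_t)(h(V)-h(W))]=-\mathsf v_t,\qquad \mathbb E_t[\tau(V)^2(h(V)-h(W))^2]\le4\mathsf v_t .
$$

Expanding the squared loss of (2) gives

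$$
\mathbb E_tc_{t,i}\le\langle p_t,\ell_t\rangle-\mathsf v_t/2+\mathsf v_t/4=\langle p_t,\ell_t\rangle-\mathsf v_t/4. \tag{5}
$$

**Estimation cost.** Every $g\in\mathcal L$ satisfies $\sum_vp(v)K_p(u,v)g(v)=g(u)$. Consequently $\mathbb E_tG_t(u)=\ell_t(u)-\langle p_t,\ell_t\rangle$, and

$$
\langle p_t,g_t^2\rangle=K_{p_t}(V,V)\tau(V)^2(\ell_t(V)-\ell_t(W))^2 .
$$

The definition of $\tau$ gives $K_p(v,v)\tau(v)^2\le D$ and $K_p(v,v)\tau(v)\le2D$. Also $|\ell_t(V)-\ell_t(W)|\le4\min\{1,|h(V)-h(W)|\}$. Therefore

$$
\langle p_t,g_t^2\rangle\le16D,\qquad \mathbb E_t\langle p_t,g_t^2\rangle\le64D\mathsf v_t .
$$

Since $\rho_{t,i}P_t(i)\ge1$, inequality (4) applies to $G_t/\rho_{t,i}$. The $t$th supremum in Lemma 3.1 thus has conditional expectation at most

$$
\frac{3\eta}{2\rho_{t,i}P_t(i)}\,64D\mathsf v_t\le\mathsf v_t/4. \tag{6}
$$

**Comparator cost.** Let $p^\circ$ minimize $\Phi$. Put $R=\Phi-\Phi(p^\circ)$ and $p^*=(1-1/T)\delta_u+p^\circ/T$. Since $M(p^*)\succeq M(p^\circ)/T$,

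$$
R(p^*)\le\eta^{-1}\log|\mathcal N_i|+D\log T\le\Gamma .
$$

Take expectations in Lemma 3.1 and add (5). The variance terms cancel by (6). Finally, $\sum_t\langle p^*,\ell_t\rangle\le\sum_t\ell_t(u)+4$. ∎

### A.3 Proof of Theorem 6.4

**Any budget.** Predicting zero has regret at most $T$. The function $(\ell_t(w)-2)/2\in[-1,1]$ is linear in the $D$ monomials of $w$ of degree at most two. Playing $w\in\mathcal N$ reads at most $k$ features and reveals this value. The linear-bandit bound of Section 3 gives the first claim.

**Budget $2k-1$.** Let $u\in\mathcal N_i$ be the best point of $\mathcal N$. The regularizer in (3) is nonnegative by the AM–GM inequality, and $P_1$ is uniform. If $\gamma_t(j)>0$, then $P_t(j)=1/\rho_{t,j}$. Hence, in all cases,

$$
P_t(j)\gamma_t(j)=\Gamma\Big(1-\frac{\rho_{t-1,j}}{\rho_{t,j}}\Big)\le\Gamma\min\Big\{1,\log\frac{\rho_{t,j}}{\rho_{t-1,j}}\Big\}.
$$

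As $\rho_{T,j}\le dT$, this gives $\sum_t\langle P_t,\gamma_t\rangle\le\Gamma d\log T$.

Put $z_j=\beta P_t(j)(\widehat c_t(j)-\gamma_t(j))\ge-1/2$. Maximizing separately over each positive coordinate bounds the $t$th supremum in Lemma 3.1 by

$$
\frac1\beta\sum_j\big(z_j-\log(1+z_j)\big)\le\frac1\beta\sum_jz_j^2\le16\beta+\tfrac12\langle P_t,\gamma_t\rangle .
$$

Take $P^*=(1-1/T)e_i+\mathbf 1/(dT)$. Its regularizer is at most $d\log T/\beta$, and

$$
\sum_t\langle P^*,\gamma_t\rangle\ge(1-1/T)\Gamma(\rho_{T,i}-d)\ge\Gamma\rho_{T,i}-2\Gamma d .
$$

The estimates $\widehat c_t$ are unbiased, so Lemma 3.1 yields

$$
\mathbb E\sum_t(c_{t,I_t}-c_{t,i})\le\frac{d\log T}\beta+16\beta T+\tfrac32\Gamma d\log T+2\Gamma d+4-\Gamma\,\mathbb E\rho_{T,i}.
$$

Adding Lemma 5.1 removes the last term. With the discretization error and the choice of $\beta$,

$$
\operatorname{Reg}_T\le8\sqrt{dT\log T}+\tfrac72\Gamma d\log T+2\Gamma d+12\le8\sqrt{dT\log T}+7\Gamma d\log T .\qquad∎
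$$

## B From rigidity to regret

We prove Proposition 6.2, first for Gaussian data and then for bounded data. Features beyond the first $n$ are set to zero and ignored.

**Conditioning.** Call a set $S$ with $|S|\le b$ *complete* if $f\in\operatorname{span}(a_i:i\in S)$, and *incomplete* otherwise.

The vectors of a complete set are independent, since otherwise it would support a line of representations. Their Gram matrix has a positive integer determinant and trace at most $b\Lambda$. Its least eigenvalue is therefore at least $(b\Lambda)^{-(b-1)}$.

For an incomplete set, choose a basis among its vectors. The squared distance from $f$ to their span is a ratio of Gram determinants. The numerator is at least $1$, and the denominator is at most $\Lambda^b$ by Hadamard's inequality.

Now divide all vectors by $\sqrt\Lambda$, so their norms are at most $1$, and put $\kappa=(b\Lambda)^{-(b+1)}$. For every $v$ supported on $S$,

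$$
\Big\|\sum_iv_ia_i\Big\|^2\ge\kappa\|v\|^2\ \ (S\text{ complete}),\qquad
\Big\|\sum_iv_ia_i-f\Big\|^2\ge\kappa\ \ (S\text{ incomplete}). \tag{7}
$$

**Instances.** Set

$$
\varepsilon^2=\min\Big\{\frac14,\frac1{8b}\sqrt{\frac NT}\Big\},\qquad
\sigma^2=\frac{\kappa\varepsilon}{4k},\qquad
\Delta=\varepsilon\sigma^2=\frac{\kappa\varepsilon^2}{4k}.
$$

On each round, draw independent $g\sim\mathsf N(0,I)$, $\xi\sim\mathsf N(0,1)$ and $\zeta\sim\mathsf N(0,C)$, and let

$$
X_i=\langle a_i,g\rangle+\sigma\zeta_i,\qquad Y=\langle f,g\rangle+\xi .
$$

Under the reference law $\mathbb P_0$, take $C=I$. Under $\mathbb P_B$, where $\pi(B)=\{i,j\}$, take $C=I-\varepsilon(e_ie_j^\top+e_je_i^\top)$.

**Excess risk.** The risk of a linear predictor $w$ is

$$
1+\Big\|\sum_iw_ia_i-f\Big\|^2+\sigma^2w^\top Cw .
$$

Under $\mathbb P_B$, the comparator $\mathbf 1_B$ has risk $1+k\sigma^2-2\Delta$. By joint Gaussianity, the best predictor based on $X_S$ is linear.

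If $S$ is incomplete, (7) shows that its excess risk over $\mathbf 1_B$ is at least $\kappa-k\sigma^2\ge\Delta+\kappa/4$.

If $S$ is complete, write $w=w_0+v$, where $w_0$ is its unique representation. By rigidity, $w_0^\top Cw_0\ge k-2\varepsilon\mathbf 1\{\pi(B)\subseteq S\}$ and $\|Cw_0\|^2\le4k$. By (7), adding $v$ changes the risk by at least

$$
\kappa\|v\|^2-2\sigma^2\|v\|\|Cw_0\|\ge-4k\sigma^4/\kappa=-\Delta .
$$

In both cases, every prediction based on $X_S$ has excess risk at least

$$
\Delta-2\Delta\,\mathbf 1\{\pi(B)\subseteq S\}+\frac\kappa4\mathbf 1\{S\text{ incomplete}\}. \tag{8}
$$

**Information.** Consider the divergence $\mathrm{KL}(\mathbb P_0\|\mathbb P_B)$ for one observation $(X_S,Y)$. It is zero unless $\pi(B)\subseteq S$. It is always at most $2\varepsilon^2$, by data processing and (1) applied to $\zeta$.

For complete $S$ it is smaller. The variance of $v\cdot X_S+sY$ is at least

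$$
Q=\Big\|\sum_iv_ia_i+sf\Big\|^2+s^2 .
$$

By (7), $\kappa\|v\|^2\le2Q$, and clearly $s^2\le Q$. The covariance of $(X_S,Y)$ is thus at least $(\kappa/3)I$. The two covariances differ by a matrix of rank two and norm $\Delta$, and $3\Delta/\kappa\le\varepsilon^2$. By (1), the divergence is at most $2\varepsilon^4$.

**Change of measure.** We use a stopped form of the argument of Auer et al. (2002). Call round $t$ *retained* if at most $\varepsilon^2T$ of $S_1,\dots,S_t$ are incomplete. This is decided before the observation of round $t$. Let $J_B$ count the retained rounds with $\pi(B)\subseteq S_t$.

On every path, the sum of (8) over all rounds is at least $\Delta T-2\Delta J_B$. This is immediate if all rounds are retained. Otherwise, the last term of (8) contributes more than $\kappa\varepsilon^2T/4=k\Delta T\ge2\Delta T$, which covers the whole middle term.

Let $\mathrm{KL}_B$ be the divergence for the learner's random seed together with the retained observations. Each $S_t$ contains at most $b^2/2$ marked pairs, so the chain rule gives

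$$
\sum_B\mathrm{KL}_B\le\frac{b^2}2\big(2\varepsilon^4T+2\varepsilon^2\cdot\varepsilon^2T\big)=2b^2\varepsilon^4T .
$$

By Pinsker's and Jensen's inequalities,

$$
\frac1N\sum_B\mathbb E_BJ_B\le\frac{b^2T}{2N}+T\sqrt{\frac{b^2\varepsilon^4T}{N}}\le\frac T4 .
$$

For some block $B$, the expected regret against $\mathbf 1_B$ is therefore at least

$$
\frac{\Delta T}2\ge\frac{\kappa\min\{T,\sqrt{NT}\}}{64kb}. \tag{9}
$$

**Bounded data.** Let $L^2=16\log(10^4k^3bT/\kappa)$. Give the learner $X_i/L$ and $Y/(kL)$, each clipped to $[-1,1]$, and use the comparator $\mathbf 1_B/k\in\mathcal W$. Clipping acts on each coordinate separately, so this learner can be simulated in the Gaussian game. Measured with the scaled but unclipped variables, its regret is at least (9) divided by $k^2L^2$.

Each of $X_i$ and $Y$ has variance at most $2$. Each clipping error therefore has second moment at most

$$
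\int_0^\infty4s\,e^{-L^2(1+s)^2/4}\,ds\le e^{-L^2/4}=:\delta^2 .
$$

The labels and predictions, clipped or not, have $L_2$ norm at most $1$. By Cauchy–Schwarz, clipping changes the learner's expected loss by at most $4\delta$ per round and the comparator's by at most $8\delta$. Since $L^2e^{-L^2/16}\le6$, we have $12\delta T\le\kappa/(128k^3bL^2)$.

Some bounded sequence therefore has regret at least $\kappa\min\{T,\sqrt{NT}\}/(128k^3bL^2)$. Finally, $\kappa\ge c_k\Lambda^{-2k}$ and $L^2\le C_k\Lambda\log T$. ∎

## C Constructions

### C.1 Measures that annihilate polynomials

**Lemma C.1.** *Let $s\ge1$, and let $\nu$ be a nonzero, finitely supported signed measure on $\mathbb R^r$ that annihilates all polynomials of degree at most $s$. Its support has at least $s+2$ points. If it has exactly $s+2$, they are collinear.*

*Proof.* Fix a support point $p$. For every other support point, choose an affine function that vanishes there and not at $p$. Their product has nonzero integral, so there are at least $s+1$ factors.

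Now suppose there are exactly $s+2$ points, including three non-collinear points $p,p',p''$. One affine function vanishes at both $p'$ and $p''$ and not at $p$. The product then needs only $s$ factors, a contradiction. ∎

### C.2 Proof of Proposition 6.3

**Nodes.** Let $F=\mathbb Q(\sqrt2)\subset\mathbb R$. Let $z_1,\dots,z_k$ be the numbers $0,1,\dots,k-2$ and $\omega=k^2\sqrt2$, in this order. Define

$$
\chi_c=\frac{\prod_{i<j}(z_i-z_j)}{\prod_{j\ne c}(z_c-z_j)}\in\mathbb Z[\sqrt2]\setminus\{0\}.
$$

By Lagrange interpolation, $\sum_c\chi_cP(z_c)=0$ whenever $\deg P\le k-2$. For $0\le t\le k-2$ and $h\in F^k$, it follows that

$$
\sum_c\chi_cz_c^jh_c=0\ \ (0\le j\le k-2-t)
\iff h_c=P(z_c)\text{ for some }P\in F[z],\ \deg P\le t. \tag{10}
$$

Indeed, the $k-1-t$ equations are independent, and the polynomials supply a solution space of dimension $t+1$.

**Points.** Fix positive integers $m$ and $r$. Consider the $m^{4r}$ pairs $(u,v)\in F^r\times F^r$ whose entries have the form $p+q\sqrt2$ with $p,q\in[m]$. The triple $(u\cdot u,\ u\cdot v,\ v\cdot v)$ takes at most $(3rm^2)^6$ values. Let $\mathcal P$ be a largest set of pairs on which it is constant, and put

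$$
A_c=\{u+z_cv:(u,v)\in\mathcal P\}.
$$

Each $A_c$ lies on a Euclidean sphere, so it has no three collinear points. Its points have entries $p+q\sqrt2$ with $p,q\in[3k^2m]$.

**Vectors.** There is one vector for each $(c,a)$ with $a\in A_c$. Its first $k$ entries form the basis vector $e_c$. It has one further entry

$$
\chi_cz_c^j\,a^\alpha
$$

for each monomial $a^\alpha$ with $1\le|\alpha|\le k-2$ and each $0\le j\le k-2-|\alpha|$. We store an entry $p+q\sqrt2$ as the two integers $(p,q)$. The target $f$ has ones in the first $k$ positions and zeros elsewhere.

Each $(u,v)\in\mathcal P$ gives the block $\{(c,u+z_cv):c\in[k]\}$. Its vectors sum to $f$ by (10), since $(u+zv)^\alpha$ has degree at most $|\alpha|$ in $z$. Mark the pair $\{(1,u),(2,u+v)\}$, which determines $(u,v)$.

**Size.** The construction satisfies

$$
n\le k(3k^2m)^{2r},\qquad N\ge\frac{m^{4r}}{(3rm^2)^6},\qquad \Lambda\le C_k(rm^2)^k .
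$$

Take $r=\lceil\sqrt{\log d}\,\rceil$ and $m=\lfloor(d/k)^{1/(2r)}/(3k^2)\rfloor$. For large $d$, we have $1\le m\le e^{\sqrt{\log d}}$ and $m^{4r}\ge(d/k)^2(6k^2)^{-4r}$. The stated bounds follow. It remains to prove rigidity.

**Reduction to rational weights.** The representations supported in a given set form an affine space defined over $\mathbb Q$, and its rational points are dense in it. If these are all $0/1$ vectors, the space has at most one point. It thus suffices to consider a rational representation $w$ with at most $2k-2$ nonzero entries. Our encoding of $F$ is $\mathbb Q$-linear, so the equations for $w$ hold in $F$.

**Counting the support.** Let $\mu_c=\sum_aw_{c,a}\delta_a$, and let $n_c$ be the size of its support. Each $\mu_c$ has total mass one, and

$$
\sum_c(n_c-1)\le k-2. \tag{11}
$$

By (10), for $|\alpha|\le k-2$, the moments $\int a^\alpha d\mu_c$ are the values at $z_c$ of a polynomial of degree at most $|\alpha|$. In particular, the mean of $\mu_c$ is $\bar u+z_c\bar v$ for some $\bar u,\bar v\in F^r$. Put

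$$
\nu_c=\mu_c-\delta_{\bar u+z_c\bar v}.
$$

These measures have the same polynomial moment property, and they annihilate affine functions. Moreover, $\nu_c=0$ exactly when $n_c=1$. If all of them vanish, then $w$ is a $0/1$ vector with $k$ ones, as required.

Suppose some $\nu_c$ is nonzero. Let $t$ be the least degree of a monomial that is not annihilated by all the $\nu_c$, capped at $k-1$. Then $2\le t\le k-1$.

At least $k-t$ of the measures are nonzero. For $t\le k-2$, this holds because a nonzero polynomial of degree at most $t$ has at most $t$ roots. For $t=k-1$, it is our assumption. By Lemma C.1, each nonzero $\nu_c$ has at least $t+1$ support points, so $n_c\ge t$. Hence

$$
\sum_c(n_c-1)\ge(k-t)(t-1)=k-2+(t-2)(k-1-t).
$$

By (11), $t$ is $2$ or $k-1$. Furthermore, exactly $k-t$ measures are nonzero, each with $n_c=t$.

**The case $t=k-1$.** The nonzero measure annihilates polynomials of degree at most $k-2$ and has exactly $k$ support points. By Lemma C.1, they are collinear. At least $k-1\ge3$ of them lie in $A_c$, which is impossible.

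**The case $t=2$.** Exactly two measures vanish, say those at the nodes $z$ and $z'$. For every other class,

$$
\mu_c=\lambda_c\delta_{p_c}+(1-\lambda_c)\delta_{q_c},\qquad \lambda_c\in\mathbb Q\setminus\{0,1\},\quad p_c\ne q_c .
$$

Choose a coordinate $l$ in which one of these pairs differs. Since $k\ge4$, the moment property applies to $a_l^2$. The corresponding quadratic is nonzero and vanishes at $z$ and $z'$. Thus, for some $\theta\in F\setminus\{0\}$, every other class satisfies

$$
\lambda_c(1-\lambda_c)(p_{c,l}-q_{c,l})^2=\int a_l^2\,d\nu_c=\theta(z_c-z)(z_c-z').
$$

Apply the multiplicative norm $\operatorname{Nm}(p+q\sqrt2)=p^2-2q^2$. The norm of the left side is a rational square, because $\lambda_c$ is rational. Multiplying the equations for two such classes $c,c'$ shows that

$$
\operatorname{Nm}\big[(z_c-z)(z_c-z')(z_{c'}-z)(z_{c'}-z')\big]
$$

is a rational square.

Choose $c\ne c'$ so that $\omega$ is among the four nodes. Two factors are then nonzero integers. The other two are $\pm(\omega-i)$ and $\pm(\omega-j)$ for distinct $i,j\in\{0,\dots,k-2\}$. It follows that $(2k^4-i^2)(2k^4-j^2)$ is a perfect square. However, with $H=4k^4-i^2-j^2$,

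$$
4(2k^4-i^2)(2k^4-j^2)=H^2-(i^2-j^2)^2,\qquad 0<(i^2-j^2)^2<k^4<2H-1 .
$$

This number lies strictly between $(H-1)^2$ and $H^2$, a contradiction. ∎

### C.3 Proof of Theorem 6.5

In each case we apply Proposition 6.2 to a suitable system.

**Disjoint groups.** For $j\ge1$, let $f$ be a basis vector and form $\lfloor d/k\rfloor$ groups of $j$ vectors. Each group consists of $j-1$ basis vectors used nowhere else, together with $f$ minus their sum. Every representation is constant on each group, and these constants sum to one.

With $j=k$, take the groups as blocks and mark any pair in each. The system is $(2k-1)$-rigid, with $N=\lfloor d/k\rfloor$ and $\Lambda=k$. This proves (b).

**Two families of groups.** Place the constructions for $j=\lceil k/2\rceil$ and $j=\lfloor k/2\rfloor$ in orthogonal spaces, and add their targets. A representation uses at least one group from each family. If it has fewer than $k+\lfloor k/2\rfloor$ entries, it uses exactly one from each, with coefficient one.

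Take these unions as blocks and mark the first element of each of the two groups. Then $N=\lfloor d/k\rfloor^2$ and $\Lambda\le k$. This proves (a) for $b<k+\lfloor k/2\rfloor$, which includes $(2,2)$ and $(3,3)$. Proposition 6.3 gives the rest of (a), since a $(2k-2)$-rigid system is rigid for every smaller budget.

**Partitions.** For (c), take the vectors $(e_c,\mathbf 1_A)$, where $c\in[3]$ and $A\subset[3s]$ has size $s$. Let $f$ be the all-ones vector. The blocks are the ordered partitions of $[3s]$ into three equal parts, marked by their first two parts.

In any representation, the weights in each class sum to one. A representation with three entries is therefore a block. One with four entries would satisfy

$$
\lambda\mathbf 1_A+(1-\lambda)\mathbf 1_{A'}=\mathbf 1-\mathbf 1_{A_1}-\mathbf 1_{A_2},\qquad A\ne A',\quad \lambda\notin\{0,1\}.
$$

Since $|A|=|A'|$, both $\lambda$ and $1-\lambda$ occur as entries on the left. Every entry on the right is an integer at most one. This forces $\lambda\in\{0,1\}$, so the system is $4$-rigid.

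It has $n\le3(27/4)^s$, $N\ge27^s/(3s+1)^2$ and $\Lambda=3s+3$. Take $s=\lfloor\log(d/3)/\log(27/4)\rfloor$. Then $N\le d^2\le T$, the height is $O(\log d)$, and

$$
\frac{\log27}{2\log(27/4)}>0.8629 .
$$

Proposition 6.2 gives (c) for large $d$. ∎
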